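\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\Xf}{\mathbb X_f}
\newcommand{\tran}{^{\top}}
\newcommand{\unit}{\mathbf e}
\newcommand{\fin}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\fin\par\medskip}

\begin{document}
\title{Sharp Horizon Dependence of the Sample Size in Soft-Constrained Scenario MPC with Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract --}
The scenario program of Calafiore and Fagiano for robust model predictive control is certified with a number of scenarios proportional to the horizon $N$. This count ignores the quadratic penalty on the control corrections and the price $\alpha$ of the single slack variable. This paper determines how many scenarios these two terms save. We consider uniformly prestabilized plants with Lipschitz convex constraints, under a structural condition on the input constraints. The disturbance must contain an i.i.d.\ log-concave component that covers the input directions. Suppose that this component has edge exponent $a$, as a density proportional to $(1-\xi^2)^{a-1}$ does. Then, for fixed reliability and confidence and any $\alpha\ge1$,
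\[
O\big(\min\{N,\ \sqrt N+\alpha N^{1/a}\}\big)
\]
scenarios suffice, for every initial state and every distribution of the model uncertainty. The program is not modified and no margin is added. A fixed second-order plant, with two choices of norm in the cost, shows that this order cannot be improved. If the cost is evaluated on a separate batch of scenarios, the constraints alone need $\Theta(\min\{N,\alpha N^{1/a}\})$ scenarios in the worst case, and $O(\alpha\sqrt{\log N})$ under Gaussian noise.

\section{Introduction}
In scenario Model Predictive Control (MPC), the input is computed from a finite-horizon optimal control problem (FHOCP) in which the uncertainty is replaced by $M$ random samples. The FHOCP of Calafiore and Fagiano \cite{CF13} minimizes the sum of three terms: the worst sampled value of the accumulated distance to a terminal set, a quadratic penalty on the control corrections, and $\alpha$ times one slack variable shared by all the constraints. With $m$ inputs and horizon $N$ there are $mN+2$ decision variables, so the theory of random convex programs \cite{CG08,Ca10} asks for $M$ proportional to $N$. This is the origin of the quadratic growth of the problem size reported in \cite{CF13}.

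That count would be the same for any convex objective. Yet a scenario can only move the solution by paying for the move, through a Lipschitz cost or through a slack of finite price. It is natural to ask whether \emph{this} objective lowers the number of scenarios that a long horizon requires.

The known refinements of the count do not answer the question. The support rank \cite{SFM13} is used in \cite{SFFM14} for a different quantity, the violation of the first predicted constraint. The structured bounds of \cite{ZGSGL15}, as applied there to MPC, are linear in the number of stages. Wait-and-judge bounds \cite{CG18} can be much smaller, but they are known only after solving. Regularization in $\ell_1$ \cite{CC13} reduces $M$ by forcing a sparse decision. The closest a priori result is the margin theory of Lauer \cite{La23}. It has no explicit dependence on the dimension, but it tightens the sampled constraints by a margin. Its sample size also grows with the squared radius of the decision set, which is of order $N$ for inputs in a box.

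We show that the answer is positive when the disturbance has a sufficiently regular log-concave component in the input directions, and we find the exact order. Under the assumptions of Section~\ref{S:problem}, and for fixed reliability and confidence, the worst-case number of scenarios is of order
\begin{equation}\label{E:law}
\min\{N,\ \sqrt N+\alpha N^{1/a}\}.
\end{equation}
The exponent $a$ describes how the noise density vanishes at the edge of its support. For fixed $\alpha$, uniform noise ($a=1$) may require order $N$ scenarios, while order $\sqrt N$ suffices for triangular ($a=2$) or Gaussian noise. In the latter case the FHOCP has $O(N^{3/2})$ constraints instead of $O(N^2)$. The guarantee is the finite-horizon one of \cite{CF13}: a new scenario respects the computed cost bound and, within the computed slack, all the constraints along the horizon. To our knowledge, no earlier a priori bound for this guarantee is sublinear in $N$.

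The proof has two parts. The first shows that nearly all violating scenarios lie close to the boundary of the accepted region. It draws on the stability of regularized problems \cite{BE02}, on leave-one-out bounds by Lagrange multipliers \cite{VC00}, and on counting and moment arguments in the manner of \cite{Ma95,CG08}. The second shows that a linear system driven by noise is rarely that close to the boundary. For Gaussian noise and polyhedral constraints, the constraint half of this estimate corresponds to Nazarov's surface area bound \cite[Theorem~20]{KOS08}. Here it is needed for bounded noise, for general convex constraints and for the accumulated cost.

\section{Problem formulation}\label{S:problem}
As in \cite{CF13}, the input is $u_t=K_fx_t+v_t$ with a given gain $K_f$, and the model is
\begin{equation}\label{E:model}
x_{t+1}=A_{\rm cl}(\theta)x_t+B(\theta)v_t+G(\theta)\xi_t+\zeta_t ,
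\end{equation}
with $x_t\in\bR^n$ and $v_t\in\bR^m$. The parameter $\theta$ is random and constant in time. The additive disturbance has been written as the sum of two parts. A \emph{scenario} is $\delta=(\theta,\xi,\zeta)$, and its law is $\prob$.

\begin{assumption}\label{A:unc}(Uncertainty)
The vectors $\xi_t\in\bR^s$ are i.i.d.\ with a log-concave density $\rho$. The sequence $\xi$ is independent of $(\theta,\zeta)$, whose joint law is arbitrary. Moreover $B(\theta)=G(\theta)E(\theta)$, and $A_{\rm cl}$, $G$, $E$ are bounded functions of $\theta$.\fin
\end{assumption}

\begin{assumption}\label{A:stab}(Uniform prestabilization)
There is $\varrho<1$ such that $A_{\rm cl}(\theta)$ has spectral radius at most $\varrho$ for all $\theta$.\fin
\end{assumption}

The state and input constraints are $f_X(x,\theta)\preceq0$ and $f_U(u)\preceq0$. The terminal set is the nonempty set $\Xf=\{x:f_{X_f}(x)\preceq0\}$.

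\begin{assumption}\label{A:con}(Constraints)
The entries of $f_X(\cdot,\theta)$, $f_U$ and $f_{X_f}$ are convex and have a common Lipschitz constant. If input constraints are present, they do not depend on $\theta$, and either $K_f=0$ or $K_fG(\theta)$ has a right inverse bounded in $\theta$.\fin
\end{assumption}

The condition $B=GE$ holds for actuator noise ($G=B$) and for full process noise ($G=I$). Apart from the stated bounds, nothing is required of the dimension of $\theta$ or of the way it enters the matrices. Since $\zeta$ is arbitrary, the total disturbance may have a non-convex or disconnected support. All data are Borel, and probability spaces are completed.

The regularity of $\rho$ near a point is measured by
\[
\eta(\xi)\doteq\inf\{h\ge1:\ \rho(\xi+y)\ge\rho(\xi)/2\ \text{ whenever }\|y\|\le1/h\},
\]
where $\|\cdot\|$ is the Euclidean norm. Let $\eta_{(1)}\ge\dots\ge\eta_{(N)}$ be the ordered values of $\eta(\xi_0),\dots,\eta(\xi_{N-1})$, and set
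\[
H_N\doteq\E\,\eta_{(1)},\qquad D_N\doteq\E\max_{1\le k\le N}\sqrt k\,\eta_{(k)}.
\]
We say that the noise has \emph{edge exponent} $a\ge1$ if, for some $c_\rho$, we have $\prob\{\eta(\xi_0)>h\}\le c_\rho h^{-a}$ for all $h>0$. The model case is
\begin{equation}\label{E:rhoa}
\rho_a(\xi)\propto(1-\xi^2)^{a-1},\qquad |\xi|<1,
\end{equation}
for which $\eta(\xi)$ is at most a constant times $1/(1-|\xi|)$. Standard Gaussian noise satisfies $\eta(\xi)\le2(1+\|\xi\|)$. It therefore has every edge exponent, and $H_N=O(\sqrt{\log N})$.

\begin{proposition}\label{P:order}(Growth of $H_N$ and $D_N$)
If the noise has edge exponent $a>1$, then $H_N=O(N^{1/a})$ and $D_N=O(\sqrt N+N^{1/a})$.\fin
\end{proposition}
\begin{proof}
By quantile coupling, $\eta(\xi_t)\le(c_\rho/U_t)^{1/a}$ with $U_t$ independent and uniform on $[0,1]$. Daniels' theorem \cite{Da45} states that $\min_kNU_{(k)}/k$ is uniform on $[0,1]$, where $U_{(k)}$ is the $k$th smallest value. Hence $Y=\max_kk^{1/a}\eta_{(k)}$ satisfies $\E Y\le\frac a{a-1}(c_\rho N)^{1/a}$. Finally, $\eta_{(1)}\le Y$ and $\sqrt k\,\eta_{(k)}\le\max\{1,N^{1/2-1/a}\}Y$.
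\end{proof}

In the upper bounds, $C$ denotes a constant that may change from line to line. It depends only on $n,m,s,K_f$, on the bounds in Assumptions~\ref{A:unc}--\ref{A:con}, and on the weight $\Lambda$ and the norm in the cost below. It does not depend on $N$, $M$, $\alpha$, the initial state or $\prob$.

\section{The Scenario FHOCP and Its Reliability}\label{S:fhocp}
Let $x_0$ be the measured state and $v=(v_0,\dots,v_{N-1})$. Let $\omega=(\delta^{(1)},\dots,\delta^{(M)})$ be independent scenarios, with predicted states $x_j^{(i)}$ and inputs $u_j^{(i)}$. Let $d(x,\Xf)$ be the distance to $\Xf$ in a fixed norm, and let $\Lambda\succ0$ and $\alpha\ge1$. The FHOCP of \cite{CF13} is
\begin{subequations}\label{E:P}
\begin{align}
&\min_{v,\,z,\,q\ge0}\ z+\alpha q\qquad\text{subject to, for }i=1,\dots,M,\\
&\textstyle\sum_{j=0}^{N-1}\big(d(x_j^{(i)},\Xf)+v_j\tran\Lambda v_j\big)\le z,\label{E:Pcost}\\
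&f_X(x_j^{(i)},\theta^{(i)})\preceq q\mathbf 1,\quad j=1,\dots,N-1,\label{E:Px}\\
&f_U(u_j^{(i)})\preceq q\mathbf 1,\quad j=0,\dots,N-1,\\
&f_{X_f}(x_N^{(i)})\preceq q\mathbf 1.\label{E:Pf}
\end{align}
\end{subequations}
The \emph{reliability} $R(\omega)$ is the probability that a new, independent scenario satisfies \eqref{E:Pcost}--\eqref{E:Pf} at the optimizer $(v^*,z^*,q^*)$. The \emph{constraint reliability} $R_c(\omega)\ge R(\omega)$ is the probability that it satisfies \eqref{E:Px}--\eqref{E:Pf}. We also consider the \emph{split} FHOCP, in which \eqref{E:Pcost} is imposed on a separate nonempty batch of scenarios, independent of $\omega$, instead of on $\omega$.

The bound used in \cite{CF13}, from \cite[Theorem~1]{CG08} and \cite[Corollary~5.1]{Ca10}, is
\begin{equation}\label{E:classic}
M\ge\frac2{1-p}\big(mN+2+\ln\beta^{-1}\big)\quad\Longrightarrow\quad\prob^M\{R\ge p\}\ge1-\beta .
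\end{equation}
Conditioning on the cost batch gives the same bound for $R_c$ in the split FHOCP.

A linear change of input coordinates preserves the assumptions, so we take $\Lambda=\frac12I$. Some input constraints do not involve the scenario: those at $j=0$ and, if $K_f=0$, all of them. Let $Q_0(v)$ be the maximum of zero and of their left-hand entries. Let $Q(v,\delta)$ be the largest of the remaining left-hand entries in \eqref{E:Px}--\eqref{E:Pf}. Put
\[
P^1(v,\delta)\doteq\sum_{j=0}^{N-1}d(x_j,\Xf),\qquad P^2(v,\delta)\doteq\alpha Q(v,\delta).
\]
Write $P_i^\ell=P^\ell(\cdot,\delta^{(i)})$ for $i\ge1$, and set $P_0^1=0$, $P_0^2=\alpha Q_0$. After eliminating $z$ and $q$, the problem with scenario index set $S$ is to minimize the strongly convex function
\begin{equation}\label{E:Psi}
\Psi_S(v)\doteq\tfrac12\|v\|^2+\sum_{\ell=1}^2\ \max_{i\in S\cup\{0\}}P_i^\ell(v).
\end{equation}
Let $v_S$ be its minimizer, and let $z_S^1,z_S^2$ be the two maxima at $v_S$. A scenario $\delta$ \emph{violates} $S$ if $P^\ell(v_S,\delta)>z_S^\ell$ for some $\ell$. For $S=\{1,\dots,M\}$, this has probability $1-R$.

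The split FHOCP also has the form \eqref{E:Psi}. There $P_0^1$ is the worst accumulated distance over the cost batch and $P^1(\cdot,\delta)\equiv0$, so that a violation has probability $1-R_c$.

For $r>0$, we say that a convex function $P$ is \emph{$r$-close to the level $z$ at $v$} if there are a point $v'$ and a subgradient $g\in\partial P(v')$ such that
\begin{equation}\label{E:close}
g\ne0,\qquad\|v'-v\|\le r\|g\|,\qquad|P(v)-z|\le r\|g\|^2 .
\end{equation}
Both tolerances shrink with the slope. This is why no lower bound on slopes or variances will be needed. A scenario is a \emph{far violator} of $S$ if it violates $S$ and, for both values of $\ell$, the function $P^\ell(\cdot,\delta)$ is not $r$-close to $z_S^\ell$ at $v_S$.

\subsection{Properties of the optimal multipliers}
The first result holds for any problem of the form \eqref{E:Psi} with finite convex functions.

\begin{proposition}\label{P:far}(Far violators are rare)
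Let $r\in(0,1]$, and let $V(\omega)$ be the probability that a new scenario is a far violator of $\{1,\dots,M\}$. Then, for every integer $k\ge1$,
\[
\prob^M\{V>136\,k/(rM)\}\le\exp(-k).
\]
\end{proposition}
\begin{proof} \textbf{Preliminaries.}
Fix a finite index set $U$ and its scenarios. Optimality of $v_U$ gives two probability vectors $\lambda^1,\lambda^2$ on $U\cup\{0\}$ and subgradients $g_i^\ell\in\partial P_i^\ell(v_U)$ such that
\[
v_U+\sum_{\ell,i}\lambda_i^\ell g_i^\ell=0,\qquad P_i^\ell(v_U)=z_U^\ell\ \text{ if }\lambda_i^\ell>0 .
\]
Among the indices with $\lambda_i^\ell>0$, let $i_\ell$ minimize $\|g_i^\ell\|$. Give each $i\in U$ the weight
\[
\pi_U(i)=\mathbf 1_{\{i=i_1\}}+\mathbf 1_{\{i=i_2\}}+\frac{24}r(\lambda_i^1+\lambda_i^2).
\]
The total weight is at most $50/r$. Call $T\subseteq U$ \emph{far in $U$} if all its members are far violators of $U\setminus T$.

\textbf{I. A nonempty far set has weight at least one.}
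Suppose that $T$ is nonempty, is far in $U$, and has weight less than one. Then $i_1,i_2\notin T$, and $\mu_\ell\doteq\sum_{i\in T}\lambda_i^\ell<r/24$. Let $\Gamma_\ell$ be the largest $\|g_i^\ell\|$ over $i\in T$ with $\lambda_i^\ell>0$, or zero if there is no such $i$. Let $\ell^*$ maximize $\mu_\ell\Gamma_\ell$, and write $\mu,\Gamma$ for the corresponding values.

Obtain $\hat\lambda^\ell$ from $\lambda^\ell$ by moving all the mass on $T$ to $i_\ell$. By the choice of $i_\ell$, the vector $b=v_U+\sum_{\ell,i}\hat\lambda_i^\ell g_i^\ell$ satisfies $\|b\|\le4\mu\Gamma$. Put $S=U\setminus T$ and $\Delta=v_S-v_U$. If $\hat\lambda_i^\ell>0$, then $i\in S\cup\{0\}$ and $P_i^\ell(v_U)=z_U^\ell$, so convexity gives
\[
\sigma_i^\ell\doteq z_S^\ell-z_U^\ell-\Delta\tran g_i^\ell\ge0 .
\]
Removing scenarios cannot increase the optimal value. Therefore
\[
0\ge\Psi_S(v_S)-\Psi_U(v_U)=\tfrac12\|\Delta\|^2+b\tran\Delta+\sum_{\ell,i}\hat\lambda_i^\ell\sigma_i^\ell ,
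\]
and consequently
\begin{equation}\label{E:stab}
\|\Delta\|\le2\|b\|\le8\mu\Gamma,\qquad\sum_{\ell,i}\hat\lambda_i^\ell\sigma_i^\ell\le\tfrac12\|b\|^2\le8\mu^2\Gamma^2 .
\end{equation}
If $\mu\Gamma=0$, then $v_S=v_U$ and $z_S^\ell=z_U^\ell$ for both $\ell$. No member of $T$ violates $S$, which is a contradiction.

Otherwise take $\ell=\ell^*$. Since $\hat\lambda_{i_\ell}^\ell\ge\mu$ and $\|g_{i_\ell}^\ell\|\le\Gamma$, \eqref{E:stab} gives
\[
|z_S^\ell-z_U^\ell|\le\sigma_{i_\ell}^\ell+\Gamma\|\Delta\|\le16\mu\Gamma^2 .
\]
Let $t\in T$ attain $\Gamma$, with $\lambda_t^\ell>0$, so that $P_t^\ell(v_U)=z_U^\ell$. Choose any subgradient of $P_t^\ell$ at $v_S$. Let $g$ be the longer of this vector and $g_t^\ell$, and let $v'\in\{v_S,v_U\}$ be its base point. Then $\|g\|\ge\Gamma>0$ and $|P_t^\ell(v_S)-P_t^\ell(v_U)|\le\|g\|\|\Delta\|$. Hence
\[
\|v'-v_S\|\le8\mu\|g\|,\qquad|P_t^\ell(v_S)-z_S^\ell|\le24\mu\|g\|^2 .
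\]
Thus \eqref{E:close} holds and $t$ is not a far violator, again a contradiction.

\textbf{II. Counting.}
Let $n_k(U)$ be the number of far sets of size $k$, with $n_0=1$. If $T$ is far in $U$ and $i\in T$, then $T\setminus\{i\}$ is far in $U\setminus\{i\}$. Part I therefore gives
\[
n_k(U)\le\sum_{i\in U}\pi_U(i)\,n_{k-1}(U\setminus\{i\}),
\]
so $n_k(U)\le(50/r)^k$ by induction. Now let $U$ index $M+k$ independent scenarios. The moment $\E V^k$ is the probability that the last $k$ form a far set. By exchangeability,
\[
\E V^k=\E\,n_k(U)\Big/\binom{M+k}k\le\Big(\frac{50k}{rM}\Big)^k .
\]
Markov's inequality and $50\exp(1)<136$ complete the proof.
\end{proof}

\subsection{Properties of the predicted trajectories}

\begin{proposition}\label{P:close}(Close scenarios are rare)
Let Assumptions~\ref{A:unc}--\ref{A:con} hold. Fix $x_0$, $v$, a level $z$ and $r>0$. Then:\\
\textbf{(a)} $P^1(\cdot,\delta)$ is $r$-close to $z$ at $v$ with probability at most $CrD_N$;\\
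\textbf{(b)} $P^2(\cdot,\delta)$ is $r$-close to $z$ at $v$ with probability at most $Cr\alpha H_N$.\fin
\end{proposition}
\begin{proof} \textbf{Preliminaries.}
We condition on $(\theta,\zeta)$ throughout, and write $A=A_{\rm cl}(\theta)$. Two general facts will be used.
\begin{itemize}
\item[(F1)] If $k$ independent real random variables have densities bounded by $h$, their sum has density bounded by $h\sqrt{2/k}$. This is due to Rogozin and Ball; see \cite[Theorem~1.2]{RV15}.
\item[(F2)] If $\psi$ is convex on a ball, in any norm, with centre $y_0$, then its oscillation on the ball is at most $2(\max\psi-\psi(y_0))$. This follows from $\psi(y_0+y)+\psi(y_0-y)\ge2\psi(y_0)$.
\end{itemize}

\emph{Coordinates with finite memory.}
Let $\sum_{i=0}^nc_i\lambda^{n-i}$, with $c_0=1$, be the characteristic polynomial of $A$. Note that $|c_i|\le2^n$. Define $w=(w_0,\dots,w_{N-1})$ by
\[
\xi_t=\sum_{i=0}^nc_iw_{t-i},\qquad w_t=0\ \text{ for }t<0 .
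\]
The map $\mathcal T:w\mapsto\xi$ is a product of $n$ factors $I-\lambda Z$, where $Z$ is the time shift and $\lambda$ runs over the eigenvalues of $A$. Hence $\det\mathcal T=1$ and $\|\mathcal T^{-1}\|\le(1-\varrho)^{-n}$. For $t<j$, the coefficient of $w_t$ in $x_j$ is
\[
\sum_{i=0}^{\min\{n,\,j-1-t\}}c_iA^{j-1-t-i}G .
\]
By the Cayley--Hamilton theorem it vanishes when $j-1-t\ge n$. Thus $x_j$ depends on $w$ only through $w_{j-n},\dots,w_{j-1}$, with coefficients bounded by $C$. Since $B=GE$, a change of input can be reproduced by a change of noise:
\begin{equation}\label{E:shift}
x_j(v',w)=x_j\big(v,\,w+W(v'-v)\big),\qquad W=\mathcal T^{-1}\mathrm{diag}(E,\dots,E),\quad\|W\|\le C .
\end{equation}

We call the scalar coordinates of $w$ \emph{sites}, and write $\unit_\iota$ for the unit vector of site $\iota$. Two sites are \emph{neighbours} if their times differ by at most $n$. Each site has at most $\kappa=(2n+1)s$ neighbours, itself included. Two sites have the same \emph{colour} if they have the same component index and their times agree modulo $n+1$. There are at most $\kappa$ colours.

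Each state $x_j$, and each factor of the density $\prod_t\rho(\xi_t)$ of $w$, involves at most one site of a given colour. So, given all the other colours, the sites $w_\iota$ of one colour are independent, with log-concave densities $f_\iota$.

\emph{Conditioning on a half-line.}
Let $J$ be a half-line or the whole line. The density of $w_\iota$, further conditioned on $w_\iota\in J$, is bounded by $h_\iota(J)\doteq\sup_Jf_\iota/\int_Jf_\iota$. For a site of time $t$, let $\eta_\iota$ be the largest $\eta(\xi_{t'})$ with $t\le t'\le\min\{t+n,N-1\}$. We claim that, almost surely,
\begin{equation}\label{E:hazard}
w_\iota\in J\quad\Longrightarrow\quad h_\iota(J)\le C\eta_\iota .
\end{equation}
Put $c=2^{-n-1}$ and $l=c/\eta_\iota$. The definition of $\eta$ gives $f_\iota(w_\iota+y)\ge cf_\iota(w_\iota)$ for $|y|\le l$. By symmetry, suppose that $J$ is unbounded to the right, and let $y_0\in J$. The increments of $\log f_\iota$ are non-increasing, so:
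\begin{itemize}
\item if $y_0\le w_\iota$, then $f_\iota\ge cf_\iota(y_0)$ on $[y_0,y_0+l]$;
\item if $y_0\ge w_\iota+l$, then $f_\iota\ge cf_\iota(y_0)$ on $[y_0-l,y_0]$;
\item otherwise $f_\iota(w_\iota)\ge cf_\iota(y_0)$, and so $f_\iota\ge c^2f_\iota(y_0)$ on $[w_\iota,w_\iota+l]$.
\end{itemize}
Each of these intervals lies in $J$, which proves \eqref{E:hazard}. Sites of one colour use disjoint time windows, so the $k$th largest of their $\eta_\iota$ is at most $\eta_{(k)}$.

\medskip\noindent\textbf{Proof of statement (a).}
Let $F(w)=\sum_{j<N}d(x_j(v,w),\Xf)$. This function is convex, and the entries of its subgradients are bounded in absolute value by a constant $L$.

\textbf{I.} Fix a colour, a sign and numbers $\epsilon,\sigma,b>0$. Let $I$ be the set of sites of this colour for which $F(w\pm\epsilon\unit_\iota)-F(w)\ge\sigma\epsilon$, with the chosen sign. We first show that
\begin{equation}\label{E:sep}
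\prob\{I\ne\emptyset,\ |F(w)-z|\le b|I|\}\le C(\epsilon+b/\sigma)D_N .
\end{equation}
Take the sign $+$, the other being symmetric, and condition on the other colours. Up to a constant, $F$ is now a sum $\sum_\iota\phi_\iota(w_\iota)$ of convex functions. The condition $\iota\in I$ reads $w_\iota\in J_\iota=\{y:y\ge a_\iota\}$, where $a_\iota$ may be infinite. To the right of $a_\iota+\epsilon$, the function $\phi_\iota$ has slope at least $\sigma$.

Condition also on $I$, with $|I|=k\ge1$. The sites remain independent. Let $I'$ consist of the $k'=\lceil k/2\rceil$ sites of $I$ with the smallest $h_\iota(J_\iota)$, and let $h$ be the largest of these values. At least $k'$ sites of $I$ have $h_\iota(J_\iota)\ge h$, so \eqref{E:hazard} gives
\begin{equation}\label{E:hbar}
\sqrt k\,h\le C\sqrt{k'}\,\eta_{(k')} .
\end{equation}

Suppose that $\epsilon h\le1/2$. Each site of $I'$ lies below $a_\iota+\epsilon$ with probability at most $\epsilon h$. By Markov's inequality, with probability at least $1-2\epsilon h$, at least half of the sites of $I'$ lie above this point. Condition on which sites these are. For each of them, $\phi_\iota(w_\iota)$ has density at most $2h/\sigma$. If there are at least $k/4$ of them, (F1) shows that $F(w)$ has density at most $4\sqrt2\,h/(\sigma\sqrt k)$.

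Given $I$ and the other colours, the event in \eqref{E:sep} thus has probability at most
\[
2\epsilon h+8\sqrt2\,b\sqrt k\,h/\sigma .
\]
This bound is trivially true when $\epsilon h>1/2$. Using \eqref{E:hbar} and taking expectations proves \eqref{E:sep}.

\textbf{II.} Suppose that $P^1(\cdot,\delta)$ is $r$-close to $z$ at $v$. By \eqref{E:shift} and the chain rule, the subgradient in \eqref{E:close} is $W\tran g$, with $g\in\partial F(w')$ and $w'=w+W(v'-v)$. Therefore
\begin{equation}\label{E:closew}
g\ne0,\qquad\|w'-w\|\le Cr\|g\|,\qquad|F(w)-z|\le Cr\|g\|^2 .
\end{equation}
For $\nu\ge1$, put $\sigma_\nu=L2^{-\nu}$, and let $k_\nu$ count the sites with $\sigma_\nu<|g_\iota|\le2\sigma_\nu$. We have $\|g\|^2\le4\sum_\nu\sigma_\nu^2k_\nu$ and $\sum_\nu2^{-\nu/2}<3$. So, for some $\nu$,
\begin{equation}\label{E:level}
0<\|g\|^2\le12\cdot2^{\nu/2}\sigma_\nu^2k_\nu .
\end{equation}
Let $y^\iota$ be the restriction of $w'-w$ to the neighbours of $\iota$. Then $\sum_\iota\|y^\iota\|_1^2\le\kappa^2\|w'-w\|^2$. Put $\epsilon_\nu=C_1r2^{\nu/4}\sigma_\nu$ with a sufficiently large constant $C_1$. By \eqref{E:closew} and \eqref{E:level}, at least half of the $k_\nu$ sites satisfy $\|y^\iota\|_1\le\epsilon_\nu/2$.

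Take such a site $\iota$. A step of length $\epsilon_\nu/2$ from $w'$ in the direction $\mathrm{sign}(g_\iota)\unit_\iota$ raises $F$ by at least $\sigma_\nu\epsilon_\nu/2$. This increment depends only on the neighbours of $\iota$, so it is the same when the step starts from $w+y^\iota$. The latter step stays in the $\ell_1$-ball of radius $\epsilon_\nu$ around $w$ in the neighbouring coordinates. A convex function attains its maximum on this ball at a vertex. By (F2), some neighbour $\iota'$ and some sign therefore satisfy
\[
F(w\pm\epsilon_\nu\unit_{\iota'})-F(w)\ge\sigma_\nu\epsilon_\nu/4 .
\]
Each $\iota'$ arises from at most $\kappa$ sites. Hence, for some colour and sign, the set $I$ of part I with $\epsilon=\epsilon_\nu$ and $\sigma=\sigma_\nu/4$ has $|I|\ge k_\nu/(4\kappa^2)>0$. By \eqref{E:closew} and \eqref{E:level},
\[
|F(w)-z|\le b_\nu|I|,\qquad b_\nu=Cr2^{\nu/2}\sigma_\nu^2 .
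\]
The numbers $\epsilon_\nu,\sigma_\nu,b_\nu$ are deterministic, and $\epsilon_\nu+4b_\nu/\sigma_\nu\le Cr2^{-\nu/2}$. Summing \eqref{E:sep} over $\nu$, colours and signs proves (a).

\medskip\noindent\textbf{Proof of statement (b).}
Write $Q(v,w)$ for $Q(v,\delta)$.

\textbf{I.} We first show that, for fixed $\bar q\in\bR$ and $\epsilon>0$,
\begin{equation}\label{E:shell}
\prob\{Q(v,w)\le\bar q<Q(v,w\pm\epsilon\unit_\iota)\text{ for some site and sign}\}\le C\epsilon H_N .
\end{equation}
It suffices to treat one colour and the sign $+$. Given the other colours, the set $\{Q\le\bar q\}$ is empty or a product of closed intervals. Let $b_\iota\le\infty$ be their right endpoints. The event requires that $I=\{\iota:w_\iota>b_\iota-\epsilon\}$ be nonempty, and that its first element satisfy $w_\iota\le b_\iota$. Given $I$, this has probability at most $\epsilon\,h_\iota((b_\iota-\epsilon,\infty))$, which is at most $C\epsilon\,\eta_{(1)}$ by \eqref{E:hazard}. Taking expectations proves \eqref{E:shell}.

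\textbf{II.} By \eqref{E:shift}, $Q$ is Lipschitz in $v$, with a constant $L$ independent of $N$. Put $r'=\alpha r$ and $q=z/\alpha$. Then $P^2$ is $r$-close to $z$ exactly when $Q$ is $r'$-close to $q$. Suppose that this holds, with point $v'$ and subgradient $g$. Choose $\nu\ge1$ such that $\sigma_\nu<\|g\|\le2\sigma_\nu$, where $\sigma_\nu=L2^{-\nu}$, and put $q_\nu=q+4r'\sigma_\nu^2$. Then
\[
q_\nu-8r'\sigma_\nu^2\le Q(v,w)\le q_\nu .
\]
A step of length $16r'\sigma_\nu$ from $v'$ along $g$ raises $Q$ by more than $16r'\sigma_\nu^2$. By (F2), there is $v''$ with $\|v''-v\|\le18r'\sigma_\nu$ at which one of the constraint functions in $Q$ exceeds $q_\nu$.

The same value of this one function is obtained with the input $v$ and a modified noise. For a state or terminal constraint, add $W(v''-v)$ to $w$. For an input constraint, whose stage is $j\ge1$, also add to $w_{j-1}$ the right inverse of $K_fG$ applied to $v_j''-v_j$. In both cases the change has norm at most $Cr'\sigma_\nu$.

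The function is convex and depends on at most $ns$ sites. It therefore exceeds $q_\nu$ at a vertex $w\pm\epsilon_\nu\unit_\iota$ of an $\ell_1$-ball of radius $\epsilon_\nu=C_2r'\sigma_\nu$, for a suitable constant $C_2$. Summing \eqref{E:shell} over $\nu$, with $\bar q=q_\nu$ and $\epsilon=\epsilon_\nu$, proves (b).
\end{proof}

\section{Number of scenarios versus horizon}\label{S:main}
We can now state the sufficient sample sizes.

\begin{theorem}\label{T:upper}(Sufficient number of scenarios)
Let Assumptions~\ref{A:unc}--\ref{A:con} hold. There is a constant $C$ such that, for all $N\ge1$, $\alpha\ge1$, $x_0\in\bR^n$ and $p,\beta\in(0,1)$:\\
\textbf{(a)} the FHOCP \eqref{E:P} satisfies $\prob^M\{R\ge p\}\ge1-\beta$ whenever
\[
M\ge C\,(D_N+\alpha H_N)\,\frac{1+\ln\beta^{-1}}{(1-p)^2};
\]
\textbf{(b)} for every cost batch, the split FHOCP satisfies $\prob^M\{R_c\ge p\}\ge1-\beta$ whenever
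\[
M\ge C\,\alpha H_N\,\frac{1+\ln\beta^{-1}}{(1-p)^2}.
\]
\end{theorem}
\begin{proof}
Let $D=D_N+\alpha H_N$ in case (a) and $D=\alpha H_N$ in case (b). The new scenario is independent of $\omega$, so Proposition~\ref{P:close} applies at the optimizer and its two levels. In case (b), the function $P^1\equiv0$ is never close, as it has no nonzero subgradient. In both cases, the violators that are not far have probability at most $C_0rD$, for a constant $C_0\ge1$.

Take $k=\lceil\ln\beta^{-1}\rceil$. By Proposition~\ref{P:far}, with probability at least $1-\beta$ the violation probability is at most
\[
C_0rD+\frac{136\,k}{rM}.
\]
Choose $r=(1-p)/(2C_0D)\le1$. The sum is at most $1-p$ as soon as $M\ge544\,C_0Dk/(1-p)^2$.
\end{proof}

For Gaussian noise and fixed $p,\beta$, the two sample sizes are $O(\sqrt N+\alpha\sqrt{\log N})$ and $O(\alpha\sqrt{\log N})$.

For the converse, consider the plant with state $x=(y,e)\in\bR^2$,
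\begin{equation}\label{E:plant}
y_{t+1}=y_t/25,\qquad e_{t+1}=u_t+\xi_t ,
\end{equation}
where $\xi_t$ has the density \eqref{E:rhoa}. Take $K_f=0$, $\Lambda=\frac12$ and
\[
f_X(x)=e-2,\qquad f_U(u)=|u|-3,\qquad f_{X_f}(x)=|y|+\chi(e)-2 ,
\]
where $\chi(e)=e^2/2$ for $|e|\le2$ and $\chi(e)=2|e|-2$ otherwise. The set $\Xf=\{|y|+e^2/2\le2\}$ is robustly invariant and admissible. So this plant meets the four assumptions of \cite{CF13}, as well as ours.

We start from $x_0=(25^N,0)$, for which $N$ is the shortest horizon that reaches $\Xf$. Let $Z$ be a standard normal variable, and put
\[
\psi(\tau)\doteq\E(Z-\tau)_+,\qquad\varsigma^2\doteq\frac{\mathrm{Var}(\xi_0^2)}{(\E\xi_0^2)^2}=\frac{4a}{2a+3}.
\]
The function $\psi$ is a decreasing bijection from $\bR$ onto $(0,\infty)$.

\begin{theorem}\label{T:lower}(Necessary number of scenarios)
Fix $a\ge1$ in the example above. Let $N\to\infty$, with $M\ge1$ and $\alpha\ge1$ allowed to depend on $N$. The following limits hold in probability.\\
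\textbf{(a)} Let the distance be taken in the norm $|y|+2|e|$. If $M/\sqrt N\to0$, then $R\to0$. If $M/\sqrt N\to c\in(0,\infty)$, then
\begin{equation}\label{E:limit}
R\to\prob\{Z\le\tau_c\},\qquad\text{where }\ \psi(\tau_c)=\frac1{\varsigma c}.
\end{equation}
\textbf{(b)} Let the distance be taken in the norm $\max\{|y-3e|,|e|\}$. If $M=o(\min\{N,\alpha N^{1/a}\})$, then $R_c\to0$. This also holds for the split FHOCP, and for hard constraints ($q=0$, read as $\alpha=\infty$).\fin
\end{theorem}
\begin{proof} \textbf{Preliminaries.}
We have $y_j\ge25$ for $j<N$, and $y_N=1$. The last input affects only $x_N$, and $v_{N-1}=0$ satisfies its input and terminal constraints for every noise value. Hence $v^*_{N-1}=0$. Put $K=N-1$. From now on $v$, the sampled noises $\xi^{(i)}$ and the new noise $\xi$ denote vectors of the first $K$ entries.

\medskip\noindent\textbf{Proof of statement (a).}
For $y\ge2$ we have
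\[
d(x,\Xf)=y-2+\min_{|e'|\le2}\big(e'^2/2+2|e-e'|\big)=y-2+\chi(e).
\]
Consider the problem of minimizing $\frac12\|v\|^2+\frac12\max_i\|v+\xi^{(i)}\|^2$. Its solution is
\begin{equation}\label{E:kkt}
v=-\tfrac12\sum_i\lambda_i\xi^{(i)},
\end{equation}
where $\lambda$ is a probability vector supported on the maximizing indices. Thus $|v_j|\le1/2$, and $|v_j+\xi_j|\le3/2$ for every noise value. Near this $v$, the quadratic objective agrees with the true convex cost up to a constant. At $v$, all the constraints hold with $q=0$ for every noise value. So $v$ solves the FHOCP, and
\[
R=\prob\{\|v+\xi\|^2\le\max_i\|v+\xi^{(i)}\|^2\mid\omega\}.
\]

Let $m_2=\E\xi_0^2$, and write the Gram matrix of the $\xi^{(i)}$ as $Km_2(I+\Delta)$. For bounded, centred i.i.d.\ entries, $M/K\to0$ implies that $\|\Delta\|\to0$ in probability \cite[Theorem~4.6.1]{Ve18}. Define $Z_i$ and $\tau$ by
\begin{align*}
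\|\xi^{(i)}\|^2&=m_2(K+\varsigma\sqrt K\,Z_i),\\
\max_i\big(\|\xi^{(i)}\|^2+2v\tran\xi^{(i)}\big)&=m_2(K+\varsigma\sqrt K\,\tau).
\end{align*}
The $Z_i$ are i.i.d., have mean zero and variance one, and are asymptotically normal. By \eqref{E:kkt}, $2v\tran\xi^{(i)}=-Km_2(\lambda+\Delta\lambda)_i$. Complementarity then gives
\[
\lambda_i=\Big(\frac\varsigma{\sqrt K}(Z_i-\tau)-(\Delta\lambda)_i\Big)_+ .
\]
Put $\mu_i=\varsigma(Z_i-\tau)_+/\sqrt K$ and $\bar\mu=\varsigma(-\tau)_+/\sqrt K$. Then $\|\lambda-\mu\|\le\|\Delta\|\|\lambda\|$, so $\|\lambda-\mu\|=o_P(1)\|\mu\|$. Also $|\mu_i-\bar\mu|\le\varsigma|Z_i|/\sqrt K$, so both $\sum_i\mu_i$ and $\sqrt M\|\mu\|$ equal $M\bar\mu+O_P(M/\sqrt K)$. Since $M=O(\sqrt K)$, it follows that
\[
\Big|1-\sum_i\mu_i\Big|\le\sqrt M\|\lambda-\mu\|\le o_P(1)\Big(\sum_i\mu_i+O_P(1)\Big).
\]
Hence $\sum_i\mu_i\to1$ and $\|\lambda\|=O_P(M^{-1/2})$.

If $M/\sqrt K\to0$, then $M\bar\mu\to1$, and so $\tau\to-\infty$. If $M/\sqrt K\to c>0$, then $M^{-1}\sum_i(Z_i-\tau)_+\to1/(\varsigma c)$. For each fixed $t$, the average $M^{-1}\sum_i(Z_i-t)_+$ has variance at most $1/M$, and its mean tends to $\psi(t)$. By monotonicity in $t$, we obtain $\tau\to\tau_c$.

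Finally, $R=\prob\{Z'+Y\le\tau\mid\omega\}$, where $Z'$ is the standardized value of $\|\xi\|^2$ and $Y=2v\tran\xi/(m_2\varsigma\sqrt K)$. Given $\omega$, the variable $Y$ has mean zero and variance $\lambda\tran(I+\Delta)\lambda/\varsigma^2=O_P(1/M)$. Chebyshev's inequality gives $R\to0$ in the first case. The central limit theorem gives \eqref{E:limit} in the second.

\medskip\noindent\textbf{Proof of statement (b).}
The maximum of $y-3e$ over $\Xf$ is $6$, attained at $(0,-2)$. Hence $d(x,\Xf)\ge y-3e-6$. Equality holds when $y\ge25$ and $0\le e\le4$, because the distance to $(0,-2)$ then has this value.

Replace the distance by this lower bound for $j\ge1$, and drop the input constraints. Put $\epsilon_j=1-\max_i\xi_j^{(i)}$ and $t=2-q$. Whichever batch is used for the cost, the relaxed problem is, up to a constant,
\[
\min_{v,\ t\le2}\ \tfrac12\sum_j(v_j-3)^2-\alpha t\qquad\text{subject to }\ v_j\le3-t+\epsilon_j .
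\]
Its solution is
\[
v_j=3-(t^*-\epsilon_j)_+,\qquad t^*=\max\Big\{t\le2:\ \sum_j(t-\epsilon_j)_+\le\alpha\Big\},
\]
with $t^*=2$ for hard constraints. Since $v_j\in[1,3]$, the input constraints hold and the distance bound is tight. So this is the solution of the FHOCP.

A new scenario satisfies the constraints exactly when $1-\xi_j\ge\min\{t^*,\epsilon_j\}$ for all $j$. Let $\Pi(t)=\prob\{1-\xi_0<t\}$. There are $c_1,c_2>0$ such that $c_1t^a\le\Pi(t)\le c_2t^a$ on $[0,2]$, and
\[
R_c=\prod_j\big(1-\Pi(\min\{t^*,\epsilon_j\})\big).
\]
Fix $b>0$. Put $t_0=bN^{-1/a}$, which is at most $2$ for large $N$, and let $n_0$ count the $j$ with $\epsilon_j<t_0$. Then $\E n_0\le NM\,\Pi(t_0)\le c_2b^aM$. By the hypothesis on $M$, with probability tending to one we have $n_0\le K/2$ and $n_0t_0\le\alpha$. The second inequality implies $t^*\ge t_0$. On this event,
\[
R_c\le(1-\Pi(t_0))^{K/2}\le\exp(-c_1b^a/4).
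\]
Since $b$ is arbitrary, $R_c\to0$.
\end{proof}

The two theorems match. For fixed $p,\beta\in(0,1)$, let $M^*(N,\alpha)$ be the least positive integer such that $\prob^M\{R\ge p\}\ge1-\beta$ for all $M\ge M^*$ and all initial states.

\begin{corollary}\label{C:law}(Exact order)
Fix $p$, $\beta$ and $a\ge1$. For every instance that satisfies Assumptions~\ref{A:unc}--\ref{A:con} with edge exponent $a$, the number $M^*(N,\alpha)$ is at most a constant times \eqref{E:law}. The larger of its values for the two instances of Theorem~\ref{T:lower} is at least a positive constant times \eqref{E:law}. Both constants are independent of $N$ and of $\alpha\ge1$. For $R_c$ in the split FHOCP, the same statements hold with $\min\{N,\alpha N^{1/a}\}$ in place of \eqref{E:law}.\fin
\end{corollary}
\begin{proof}
The upper bounds follow from \eqref{E:classic}, Proposition~\ref{P:order} and Theorem~\ref{T:upper}. For $a=1$, \eqref{E:classic} alone suffices.

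Let $M$ be the larger of the two values of $M^*$, and suppose that its ratio to \eqref{E:law} tends to zero along a sequence of pairs $(N,\alpha)$. Then $N\to\infty$. Along a subsequence, either $M=o(\sqrt N)$ or $M=o(\min\{N,\alpha N^{1/a}\})$. Both contradict Theorem~\ref{T:lower}. The split case uses only part (b) of that theorem.
\end{proof}

\begin{remark}(Price of the slack)
In \cite{CF13} a very large $\alpha$ is suggested, so that the soft constraints behave like hard ones. Corollary~\ref{C:law} gives the worst-case cost of this choice in scenarios. For $a\ge2$, the order remains $\sqrt N$ while $\alpha\le N^{1/2-1/a}$. It then grows in proportion to $\alpha$, and reaches the classical order $N$ at $\alpha=N^{1-1/a}$. A smaller $\alpha$ may give a larger $q^*$, but $q^*$ is known before the input is applied.\fin
\end{remark}

\begin{remark}(Independence over time is not enough)
Take $\xi_t=\pm1$ with equal probabilities in the instance of Theorem~\ref{T:lower}(a), and let $M=o(N)$. Equation \eqref{E:kkt} and the Gram estimate remain valid. All noise vectors have the same length, so $\max_iv\tran\xi^{(i)}=\sum_i\lambda_iv\tran\xi^{(i)}=-2\|v\|^2$. Moreover $4\|v\|^2\ge(1-\|\Delta\|)K/M$. By Chebyshev's inequality,
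\[
R=\prob\{v\tran\xi\le-2\|v\|^2\mid\omega\}\le\frac1{4\|v\|^2}\to0 .
\]
Without regularity of the noise, the linear count can therefore be necessary for every $\alpha$.\fin
\end{remark}

\begin{remark}(Scope)
Like Theorem~3.1 of \cite{CF13}, these results concern one FHOCP and an independent new scenario. They make no claim about the closed loop. The constant in Theorem~\ref{T:upper} has not been optimized, and it grows at least exponentially with $n$ in our proof. The dependence on $p$ and $\beta$ is not claimed to be sharp, so \eqref{E:classic} remains preferable for short horizons.

The lower bound $\sqrt N$ comes from the cost bound \eqref{E:Pcost}. For $R_c$ in the unsplit FHOCP, the worst-case order lies between $\min\{N,\alpha N^{1/a}\}$ and \eqref{E:law}. These agree when $a\le2$ or $\alpha\ge N^{1/2-1/a}$, and we leave the remaining range open.\fin
\end{remark}

\section{Numerical example}
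Consider the instance of Theorem~\ref{T:lower}(a) with $a=3$, so that $\varsigma^2=4/3$. Let $\tau$ be the $p$-quantile of the standard normal law, and $\varphi$ its density. By \eqref{E:limit}, the reliability tends to $p$ when
\[
M\sim\frac{\sqrt N}{\varsigma\,\big(\varphi(\tau)-(1-p)\tau\big)} .
\]
For fixed $\beta$, the exact binomial condition of \cite[Theorem~3.1]{CF13} asks for $M\sim N/(1-p)$. Table~\ref{T:num} evaluates both expressions at the four reliability levels used in \cite{CF13}. The entries are computed from these formulas and are not simulation results.

\begin{table}[hbt]
\centering
\caption{Leading term of the number of scenarios as $N\to\infty$, for the plant \eqref{E:plant} with $a=3$.}\label{T:num}
\begin{tabular}{lcccc}\hline
$p$ & $0.05$ & $0.30$ & $0.60$ & $0.95$\\\hline
Prescribed in \cite{CF13} & $1.05\,N$ & $1.43\,N$ & $2.50\,N$ & $20\,N$\\
From \eqref{E:limit} & $0.52\sqrt N$ & $1.21\sqrt N$ & $3.04\sqrt N$ & $41.5\sqrt N$\\\hline
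\end{tabular}
\end{table}

The example also shows where the square root comes from. The multipliers sum to one, so $k$ active scenarios receive weights of order $1/k$. By \eqref{E:kkt}, the optimizer then lowers the cost of each of them by an amount of order $N/k$. The costs of independent scenarios differ by amounts of order $\sqrt N$, and the two effects balance when $k$ is of order $\sqrt N$.

\end{document}
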